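# COMPLEXITY OF COMPOSITE OPTIMIZATION WITH A NONLINEAR MAP INSIDE THE NON-LIPSCHITZ REGULARIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chen proved that adding a nonsmooth composite term $h(c(x))$ and a regularizer $\|Vx\|_p^p$, $0<p<1$, to a smooth objective preserves the $\mathcal O(\epsilon^{-2})$ evaluation complexity of first-order stationarity. We determine what happens when $Vx$ is replaced by a smooth nonlinear map $v(x)$. For their stationarity test the complexity becomes $\Theta(\epsilon^{p-3})$. When the level $\tau$ below which an entry of $v$ counts as zero is chosen separately from $\epsilon$, a transition appears at $p=1/2$. For $p<1/2$ the complexity is $\Theta(\epsilon^{-2}\tau^{p-1})$. For $p>1/2$ it is $\Theta(\min\{\epsilon^{-2}\tau^{p-1},\epsilon^{-2p/(2p-1)}\}+\log\log\tau^{-1})$. The upper bounds need no constraint qualification. The lower bounds hold for all randomized algorithms, already for scalar $v$.

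**Key words.** non-Lipschitz regularization, nonlinear composite function, oracle complexity, lower bound

**MSC codes.** 90C26, 90C30, 90C60, 65K05

## 1. Introduction.

We study the problem

$$\min_{x\in\mathcal F}\quad Q(x):=f(x)+h(c(x))+\|v(x)\|_p^p, \tag{1.1}$$

where $p\in(0,1)$ and $\mathcal F\subseteq\mathbb R^n$ is closed and convex. The maps $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$ and $v:\mathbb R^n\to\mathbb R^{\bar n}$ have Lipschitz first derivatives on $\mathcal F$, and $h$ is convex and Lipschitz. A nonlinear $v$ occurs in robust fitting of nonlinear models and in lower-order penalties for constraints $v(x)=0$.

Without the last term, $\mathcal O(\epsilon^{-2})$ evaluations suffice to reach approximate first-order stationarity (Cartis *et al.* [2]). Chen *et al.* [5] and Chen and Toint [4] show that non-Lipschitz terms with affine arguments do not worsen the bounds known for smooth problems. X. Wang and Chen [12] treat both features together. They take $v(x)=Vx$, where $V$ has orthonormal rows, and again obtain $\mathcal O(\epsilon^{-2})$. In their model the nonlinear map sits inside the Lipschitz function, and the non-Lipschitz function receives only a linear map. We ask whether their conclusion depends on this separation, and what the complexity is without it.

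Smoothing methods give a partial answer. Liu *et al.* [8] obtain $\mathcal O(\epsilon^{p-4})$ iterations for affine inner maps. L. Wang and Chen [11] recently reached the same order for nonlinear inner maps on compact manifolds, using gradient steps and a test on the smoothed gradient. Zhang *et al.* [15] study nonlinear inner maps when the outer function has a simple proximal map. The rate $\mathcal O(\epsilon^{p-4})$ is the best we know for nonlinear $v$. We know of no lower bound for (1.1) beyond the $\Omega(\epsilon^{-2})$ inherited from smooth optimization [1].

**Contribution.** The test of [12] uses $\epsilon$ both as a slope tolerance and as the level below which an entry counts as zero, and it leaves its radius $\delta$ unspecified. We prescribe a slope $\epsilon$, a threshold $\tau\le\epsilon$ and a radius $\delta\le1$ separately. Put

$$\bar\tau:=\begin{cases}\tau,&p\le1/2,\\ \max\{\tau,\ \epsilon^{2/(2p-1)}\},&p>1/2.\end{cases}$$

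We prove that the worst-case number of evaluations, over all dimensions $n$, is

$$\Theta\Big(\epsilon^{-2}\,\bar\tau^{\,p-1}+\log\log\frac4{\tau\delta}\Big). \tag{1.2}$$

There is one restriction: at $p=1/2$ the lower bound is proved for $\tau\ge\exp(-\epsilon^{-2}/C)$, where $C$ is a constant. The main consequences are as follows.

(i) For the test of [12] the complexity is $\Theta(\epsilon^{p-3})$ for every $p\in(0,1)$. Thus nonlinearity and non-Lipschitz continuity, harmless in separate terms, raise the exponent when they meet. This rate is attained with convex subproblems. It improves the evaluation count $\mathcal O(\epsilon^{p-4})$ by a factor $\epsilon^{-1}$.

(ii) A bound polynomial in $1/\epsilon$ and $\log(1/\tau)$ exists if and only if $p>1/2$. The optimal exponent is then $2p/(2p-1)$, and the dependence on $\tau$ and $\delta$ is additive and doubly logarithmic.

(iii) The extra cost does not fall on $f$. If $f$ is an average of $N$ functions, or an expectation, then $\tilde{\mathcal O}(N+\sqrt N\epsilon^{-2})$, respectively $\tilde{\mathcal O}(\epsilon^{-3})$, sample gradients suffice for all $\tau$ and $\delta$. The bounds of [12] for linear $v$ are $\tilde{\mathcal O}(N+N^{2/3}\epsilon^{-2})$ and $\tilde{\mathcal O}(\epsilon^{-10/3})$.

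Several ingredients come from earlier work. The borderline $p=1/2$ appears in Yang and Meng's study [14] of multipliers for lower-order exact penalties. With $\nu=2p-1$, the exponent in (ii) has the form $(1+\nu)/\nu$ familiar from Hölder gradients [3]. Our second phase is an iterated, constructive version of the link between Taylor-like models and Ekeland's principle found by Drusvyatskiy *et al.* [6]. Item (iii) uses the recursive estimator of [7, 9], and these orders are known for simpler objectives [7, 13]. The lower bound hides coordinates by a random rotation, as in Carmon *et al.* [1]. Its new element is a tree of coordinates, with one level for each length scale, that keeps a smooth function $v$ close to zero along a long hidden path.

**Organization.** Section 2 defines stationarity and gives the algorithm. Section 3 bounds its number of evaluations, and Section 4 treats sampled gradients. Section 5 proves the lower bounds, and Section 6 concludes.

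## 2. Algorithm description.

Let $J$ be the Jacobian of $c$. Let $L_f>0$, $L_c$ and $L_v$ be Lipschitz constants on $\mathcal F$ of the derivatives of $f$, $c$ and $v$, and let $L_h$ be a Lipschitz constant of $h$. We assume that $\|\nabla v_i\|\le\kappa$ on $\mathcal F$ and that $Q(x_0)-\inf_{\mathcal F}Q\le\Delta$ for a given $x_0\in\mathcal F$.

An *evaluation* returns the values and first derivatives of $f,c,v$ at a point of $\mathcal F$. The set $\mathcal F$, the function $h$ and the constants are known to the algorithm. The notation $\mathcal O(\cdot)$ hides dependence on these constants, $p$ and $\bar n$, but not on $n$ or the diameter of $\mathcal F$. We write $\mathcal B(x,t)$ for a closed Euclidean ball.

For $\tau>0$ define

$$\mathcal A(x,\tau)=\{i:|v_i(x)|>\tau\},\qquad \mathcal R(x,\tau)=\{d:\nabla v_i(x)^Td=0\text{ for all }i\notin\mathcal A(x,\tau)\},$$

and let

$$D(x,d):=h(c(x))-h(c(x)+J(x)d)-\nabla f(x)^Td-\sum_{i\in\mathcal A(x,\tau)}\nabla(|v_i|^p)(x)^Td,$$

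$$\psi^{\tau,\delta}(x):=\max\{D(x,d):\ x+d\in\mathcal F,\ d\in\mathcal R(x,\tau),\ \|d\|\le\delta\}. \tag{2.1}$$

**DEFINITION 2.1.** *Let $0<\tau\le\epsilon\le1$ and $0<\delta\le1$. A point $x\in\mathcal F$ is $(\epsilon,\delta,\tau)$-stationary if $\psi^{\tau,\delta}(x)\le\epsilon\delta$.*

Since $D(x,\cdot)$ is concave and vanishes at $0$,

$$\psi^{\tau,\delta}(x)/\delta\ \text{ is nonincreasing in }\delta. \tag{2.2}$$

So the test holds for some $\delta\in(0,1]$ exactly when it holds for $\delta=1$. Hence [12, Definition 2.3] is the case $v(x)=Vx$, $\tau=\epsilon$, $\delta=1$.

Set $\phi(t):=\max\{|t|,\tau/2\}^p$ and

$$\Phi(y):=h(c(y))+\sum_i\phi(v_i(y)),$$

$$\Phi_x(y):=h\big(c(x)+J(x)(y-x)\big)+\sum_i\phi\big(v_i(x)+\nabla v_i(x)^T(y-x)\big).$$

The function $\bar Q:=f+\Phi$ satisfies $Q\le\bar Q\le Q+\bar n\tau^p$. Therefore $\bar Q(x_0)-\inf_{\mathcal F}\bar Q\le\bar\Delta:=\Delta+\bar n$.

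**LEMMA 2.2.** (a) *For $x,y\in\mathcal F$ we have $|\Phi(y)-\Phi_x(y)|\le E(\|y-x\|)$, where*

$$E(t):=L_hL_ct^2+\bar n\min\{\tau^{p-1}L_vt^2,\ (L_vt^2)^p\}.$$

(b) *If $d\in\mathcal R(x,\tau)$ and $\|d\|\le\tau/(2\kappa)$, then $D(x,d)\le\Phi(x)-\Phi_x(x+d)-\nabla f(x)^Td$.*

*Proof.* (a) At distance $t$, the linearization errors of $c$ and $v_i$ are at most $L_ct^2/2$ and $L_vt^2/2$. Moreover $|\phi(a)-\phi(b)|\le\min\{2\tau^{p-1}|a-b|,\ |a-b|^p\}$.

(b) Terms with $i\notin\mathcal A(x,\tau)$ do not change along $d$. For the other indices, $v_i(x)+\nabla v_i(x)^Td$ has the sign of $v_i(x)$ and modulus above $\tau/2$. On that half-line $\phi=|\cdot|^p$ is concave, so it lies below its tangent. ∎

We now fix the parameters. Given $\nu\in(0,1]$, choose $\omega\in(0,1)$, depending only on $\nu$, so small that

$$u_j:=\omega^{(1+\nu/2)^j}\quad\text{satisfies}\quad\sum_{j\ge0}u_j^{\nu/2}\le\frac1{16}.$$

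Put $\beta=\omega/24$. We need a radius $r\in(0,1]$ with

$$L_fr\le\beta\epsilon,\qquad E(t)\le\beta\epsilon\,t\,(t/r)^\nu\quad(0\le t\le r). \tag{2.3}$$

Each of the following choices satisfies (2.3):

$$\nu=1,\qquad r=\min\Big\{1,\ \frac{\beta\epsilon}{L_f+L_hL_c+\bar nL_v\tau^{p-1}}\Big\}; \tag{2.4}$$

$$\nu=2p-1>0,\qquad r=\min\Big\{1,\ \frac{\beta\epsilon}{L_f+2L_hL_c},\ \Big(\frac{\beta\epsilon}{2\bar nL_v^p}\Big)^{1/\nu}\Big\}. \tag{2.5}$$

We use (2.4) if $\bar\tau=\tau$ and (2.5) otherwise. In both cases $1/(\epsilon r)=\mathcal O(\epsilon^{-2}\bar\tau^{\,p-1})$. Finally, set

$$t_j=u_jr,\qquad\eta_0=6\beta\epsilon r,\quad\eta_{j+1}=2E(t_j),\qquad\sigma_0=0,\quad\sigma_{j+1}=\sigma_j+\eta_j/t_j.$$

Then $\sigma_1=\epsilon/4$, and (2.3) gives $\eta_{j+1}/t_{j+1}\le2\beta\epsilon u_j^{\nu/2}$. Consequently

$$\sigma_j\le\epsilon/2\ \text{ for all }j,\qquad\sum_jt_j\le r/16. \tag{2.6}$$

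As in [12], a subroutine **InexactOracle** supplies approximate gradients of $f$.

**Algorithm 2.1**

**Input:** $x_0$ and the parameters above. Set $\hat x=x_0$ and $g=$ **InexactOracle**$(\hat x)$.

*Phase I.* For $k=0,1,\dots$:

1. If $\|x_k-\hat x\|>\beta\epsilon/L_f$, set $\hat x=x_k$ and $g=$ **InexactOracle**$(\hat x)$.
2. Let $y_k$ minimize $m_k(y):=g^Ty+\Phi_{x_k}(y)$ over $\mathcal F\cap\mathcal B(x_k,r)$.
3. If $m_k(x_k)-m_k(y_k)>5\beta\epsilon r$, set $x_{k+1}=y_k$. Otherwise set $z_0=x_k$ and enter Phase II.

*Phase II.* For $j=0,1,\dots$:

4. If $t_j\le\min\{\delta,\tau/(2\kappa)\}$, return $z_j$.
5. Let $z_{j+1}$ minimize $g^Ty+\Phi_{z_j}(y)+\sigma_{j+1}\|y-z_j\|$ over $\mathcal F\cap\mathcal B(z_j,t_j)$.

*Remark 2.3.* Steps 2 and 5 minimize explicit nonconvex models globally. This needs no further evaluations, and we make no claim about its arithmetic cost.

For the test of [12], where $\tau=\epsilon$ and $\delta=1$, convex subproblems are enough. Solve the convex program (2.1) for $d$, and stop if $D(x,d)\le\epsilon$. Otherwise move to $x+td$, where $t=\min\{r,\tau/(2\kappa)\}$ and $r$ is given by (2.4). Concavity gives $D(x,td)>\epsilon t$. By Lemma 2.2 and (2.3), $\bar Q$ decreases by at least $\epsilon t-E(t)-L_ft^2/2\ge\epsilon t/2$. Since $t=\Omega(\epsilon^{2-p})$, this method stops after $\mathcal O(\epsilon^{p-3})$ evaluations.

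## 3. Oracle complexity.

We analyze the two phases in turn under the following accuracy requirement.

**ASSUMPTION 3.1.** *Each call of* **InexactOracle**$(\hat x)$ *returns $g$ with $\|g-\nabla f(\hat x)\|\le\beta\epsilon$.*

Together with Step 1 and (2.3), this gives

$$\|g-\nabla f(y)\|\le3\beta\epsilon\quad\text{for all }y\in\mathcal F\cap\mathcal B(x_k,r). \tag{3.1}$$

**LEMMA 3.1.** *Phase I takes at most $\bar\Delta/(\beta\epsilon r)$ steps, each of which decreases $\bar Q$. It calls* **InexactOracle** *at most $K:=1+\lceil L_f\bar\Delta/(\beta\epsilon)^2\rceil$ times. Consecutive calls are made at points at most $2\beta\epsilon/L_f$ apart.*

*Proof.* By Step 3, (3.1) and Lemma 2.2(a), a step decreases $\bar Q$ by more than $(5-3-1)\beta\epsilon r$. This gives the first claim and bounds the total length of the steps by $\bar\Delta/(\beta\epsilon)$. The distance between consecutive calls exceeds $\beta\epsilon/L_f$ and is at most $\beta\epsilon/L_f+r\le 2\beta\epsilon/L_f$. The other claims follow. ∎

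The vector $g$ stays fixed during Phase II. Put $W(y):=g^Ty+\Phi(y)$. The next lemma shows that each iteration trades a small increase of the slope $\sigma_j$ for a superlinear decrease of the error $\eta_j$.

**LEMMA 3.2.** *For every iterate $z_j$ and all $y\in\mathcal F\cap\mathcal B(z_0,r)$,*

$$W(y)\ge W(z_j)-\sigma_j\|y-z_j\|-\eta_j. \tag{3.2}$$

*Proof.* For $j=0$, use the failure of the test in Step 3 and $E(r)\le\beta\epsilon r$.

Assume (3.2) for $j$, and let $m^*$ be the optimal value in Step 5. Then $m^*\le W(z_j)$. We claim that

$$W(y)+\sigma_{j+1}\|y-z_j\|\ge m^*-E(t_j)\quad\text{on }\mathcal F\cap\mathcal B(z_0,r).$$

If $\|y-z_j\|\le t_j$, this follows from Lemma 2.2(a). Otherwise (3.2) bounds the left side from below by $W(z_j)+(\sigma_{j+1}-\sigma_j)t_j-\eta_j=W(z_j)$. This proves the claim.

Lemma 2.2(a) also gives

$$m^*\ge W(z_{j+1})+\sigma_{j+1}\|z_{j+1}-z_j\|-E(t_j).$$

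These two inequalities and the triangle inequality yield (3.2) for $j+1$. ∎

**THEOREM 3.3.** *Under Assumption 3.1, Algorithm 2.1 returns an $(\epsilon,\delta,\tau)$-stationary point $x$ with*

$$Q(x)\le Q(x_0)+\bar n\tau^p+\epsilon. \tag{3.3}$$

*It uses $\mathcal O(\epsilon^{-2})$ approximate gradients of $f$, no values of $f$, and*

$$\mathcal O\Big(\epsilon^{-2}\bar\tau^{\,p-1}+\log\log\frac4{\tau\delta}\Big)$$

*evaluations of $c$, $v$ and their Jacobians. If $v$ is affine, the factor $\bar\tau^{\,p-1}$ can be dropped.*

*Proof.* Let $x=z_j$ be the output. By (2.6), $\mathcal B(x,t_j)\subseteq\mathcal B(z_0,r)$. Let $d$ be feasible in the definition of $\psi^{\tau,t_j}(x)$. Since $t_j\le\tau/(2\kappa)$, Lemma 2.2, (3.1) and (3.2) give

$$D(x,d)\le W(x)-W(x+d)+E(t_j)+3\beta\epsilon t_j\le(\sigma_{j+1}+4\beta\epsilon)t_j\le\epsilon t_j.$$

As $t_j\le\delta$, stationarity follows from (2.2).

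Taking $y=z_0$ in (3.2), and using (3.1) and (2.6), gives $\bar Q(x)\le\bar Q(z_0)+\epsilon$. This implies (3.3).

Lemma 3.1 counts the evaluations in Phase I, and $r=\Omega(\epsilon)$ when $L_v=0$. Phase II has the stated length because $t_j\le\omega^{(1+\nu/2)^j}$. ∎

## 4. Stochastic variant.

Let $f(x)=\mathbb E[\mathbf F(x,\xi)]$, where the sample gradients are unbiased and $L_f$-Lipschitz. In the *finite-sum case*, $\xi$ is uniform on $\{1,\dots,N\}$. In the *expectation case* we assume $\|\nabla\mathbf F(x,\xi)-\nabla f(x)\|\le\varsigma$ almost surely, as in [12].

Fix an integer $l\ge1$, and number the calls of **InexactOracle** from $0$. At multiples of $l$ it returns the exact gradient in the finite-sum case, and an average of $b_0$ sample gradients in the expectation case. At the other calls it adds to its previous output the average of $\nabla\mathbf F(\hat x,\xi)-\nabla\mathbf F(\hat x_{\rm old},\xi)$ over $b_1$ samples. All samples are independent.

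**THEOREM 4.1.** *Let $\zeta\in(0,1)$, $\Lambda=\log(2K/\zeta)$, $b_0=\lceil4\Lambda\varsigma^2/(\beta\epsilon)^2\rceil$ and $b_1=\lceil64\Lambda l\rceil$. With probability at least $1-\zeta$, the conclusions of Theorem 3.3 hold and the number of sample gradients is*

- *$\mathcal O(N+\sqrt N\epsilon^{-2}\Lambda)$ in the finite-sum case, with $l=\lceil\sqrt N\rceil$;*
- *$\mathcal O(\epsilon^{-3}\Lambda)$ in the expectation case, with $l=\lceil1/\epsilon\rceil$.*

*Proof.* We use Pinelis' inequality [10, Theorem 3.5]. It states that if a Euclidean martingale starts at $0$ and its increments have norms at most constants $d_i$, then its norm ever reaches $t$ with probability at most $2\exp(-t^2/(2\sum_i d_i^2))$.

Between restarts, the error of the estimator is such a martingale. The restart contributes $b_0$ increments of norm at most $\varsigma/b_0$, or none in the finite-sum case. The distance bound in Lemma 3.1 does not depend on Assumption 3.1. It shows that the other increments, of which there are at most $lb_1$, have norm at most $4\beta\epsilon/b_1$. Hence $\sum_i d_i^2\le(\beta\epsilon)^2/(2\Lambda)$.

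By a union bound, the first $K$ outputs all satisfy Assumption 3.1 with probability at least $1-\zeta$. On this event the proof of Lemma 3.1 excludes a further call. The total cost is at most $\lceil K/l\rceil b_0+2Kb_1$, with $N$ in place of $b_0$ for finite sums. ∎

## 5. Lower bounds.

Let $\mathcal P$ be the class of problems (1.1), in any dimension, with $\bar n=1$ and with $L_f,L_c,L_v,L_h,\kappa,\Delta$ all at most $1$. In this section $C$ denotes positive constants that depend only on $p$ and may change from line to line.

In the hard instance, $f$ rewards the advance of a clock $\ell$. As the clock advances, hidden coordinates fall due, and $v$ grows unless they are raised. To cancel the reward for a jump of the clock by $t$, the term $v^p$ must grow by an amount of order $t$. For smooth $v$ this calls for a coordinate of amplitude $t^{1/(2p)}$. We therefore provide such coordinates at every dyadic scale.

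**The tree.** Fix $\alpha\in(0,1]$ and an integer $H\ge0$ with

$$\alpha^2\sum_{j=0}^H2^{j(2-1/p)}\le1. \tag{5.1}$$

Put $\mu=2^{-H/p}$. The last term of (5.1) gives $\alpha^2\mu^{1-2p}\le1$. Thus $B:=2\lceil\mu^{2p-1}/\alpha^2\rceil$ is at most $4\mu^{2p-1}/\alpha^2$.

Take the dyadic subintervals of $[0,1]$ of lengths $1,2^{-1},\dots,2^{-H}$, and call the shortest ones *blocks*. Split each block into $B$ equal *leaves*. All these intervals are the nodes of a tree with root $[0,1]$. For a node $I$ of length $|I|$, set

$$\rho_I=\max\{|I|,2^{-H}\}^{(1-p)/p},\qquad a_I=(\rho_I|I|)^{1/2}.$$

Blocks have $a_I^2=\mu$, and every non-leaf has $a_I^2=\rho_I^{1/(1-p)}$. By (5.1) and the bound on $B$,

$$\sum_{\text{levels}}\Big(\frac{a_I}{|I|}\Big)^2\le\frac5{\alpha^2},\qquad a_I=\frac{\rho_I}{a_I/|I|}\ge\frac{\alpha\mu^{1-p}}3, \tag{5.2}$$

where the sum takes one node from each level. Since $1/p>1$, we also have

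$$\sum_{I'\subseteq I}a_{I'}^2\le Ca_I^2,\qquad 2^{-1/p}a_I^2\le\sum_{I'\text{ child of }I}a_{I'}^2\le a_I^2, \tag{5.3}$$

the second relation being for non-leaves. In particular, $R:=4(\sum_Ia_I^2)^{1/2}$ lies in $[4,C]$.

**The function.** Fix $C^\infty$ functions $S,\lambda,b$ on $\mathbb R$ with the following properties.

- $S$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$ and equals $1$ on $[\frac34,\infty)$.
- $\lambda\ge0$ vanishes outside $(-\frac12,\frac12)$, $\lambda'\le1$ everywhere, and $\lambda'=1$ on $[-\frac18,\frac18]$.
- $b$ is nondecreasing, $b=-1$ on $(-\infty,\frac12]$, $b(1)=1$, $b'\ge\frac14$ on $[1,3]$, and $b=2$ on $[4,\infty)$.

Define $\chi$ by $\chi(0)=0$ and $\chi'(t)=2\min\{t_+,4\}$.

The variables are $\ell\in\mathbb R$ and $z=(z_I)$, and we write $y_I=z_I/a_I$. The *age* of $I$ is $t_I=(\ell-\max I)/|I|$. The *predecessors* of a non-leaf are its children. The predecessor of a leaf is the leaf immediately to its left.

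Let $\pi_I$ be the average of $S(y_{I'})$ over the predecessors $I'$ of $I$, with $\pi_I=1$ for the first leaf. Put

$$\Gamma_I=(1-S(\pi_I))\,(1-S(y_{\operatorname{par}(I)})),\qquad r_I=b(t_I)-y_I+\Gamma_I\lambda(y_I),$$

where $\operatorname{par}(I)$ is the parent of $I$ and the second factor of $\Gamma_I$ is omitted for the root. Finally, let

$$P(\ell,z):=\mu+\sum_Ia_I^2\big[\chi(r_I)+(-y_I-2)_+^2\big]. \tag{5.4}$$

Call a node *done* if $y_I\ge\frac34$, *due* if $t_I\ge1$, and *open* if $\Gamma_I=0$. A node is open whenever its parent is done or all its predecessors are done. If $t_I>\frac12$, then all predecessors of $I$ are due.

Every summand of (5.4) is nonincreasing in every coordinate of $z$. So if $I$ is open or $|y_I|\ge\frac12$, then $r_I=b(t_I)-y_I$ and

$$-\partial_{z_I}P\ge a_I\big[\chi'(r_I)+2(-y_I-2)_+\big]. \tag{5.5}$$

The derivative in $\ell$ is a sum of nonnegative terms:

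$$\partial_\ell P=\sum_I\rho_I\,\chi'(r_I)\,b'(t_I). \tag{5.6}$$

A node that is due but not done has $r_I\ge\frac14$, and hence

$$\chi'(r_I)\ge\tfrac12. \tag{5.7}$$

**LEMMA 5.1.** *The function $(q,z)\mapsto P(\alpha q,z)$ has a $C$-Lipschitz gradient. For $\|z\|\le R$, the function and its gradient are bounded by $C$. Moreover $-z^T\nabla_zP\le\frac R2\|\nabla_zP\|$.*

*Proof.* Differentiate along a line with direction $(\dot q,\dot z)$, and write $\dot y_I=\dot z_I/a_I$. The functions $S,\lambda,b$ and their first two derivatives are bounded, and $\chi'$ is bounded and Lipschitz. Thus, almost everywhere on the line, the second derivative of the $I$th summand has modulus at most

$$Ca_I^2\Big[\frac{\alpha^2\dot q^2}{|I|^2}\mathbf 1_{\{1/2\le t_I\le4\}}+\dot y_I^2+\dot y_{\operatorname{par}(I)}^2+\operatorname*{avg}_{I'\text{ pred. of }I}\dot y_{I'}^2\Big].$$

At most four nodes per level have age in $[\frac12,4]$. By (5.2), the first terms sum to at most $C\dot q^2$. Each node is a predecessor of at most two nodes. By (5.3), the other terms sum to at most $C\|\dot z\|^2$. This proves the first claim.

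Next, $P\le\mu+C\sum_Ia_I^2(1+y_I^2)\le C$ when $\|z\|\le R$. For a nonnegative function with a $C$-Lipschitz gradient, the squared gradient norm is at most $2C$ times the value. This gives the second claim.

Finally, $\partial_{z_I}P\le0$, with equality when $y_I\ge2$. Hence $-z^T\nabla_zP\le2\sum_Ia_I|\partial_{z_I}P|\le\frac R2\|\nabla_zP\|$. ∎

The next lemma is the central estimate. It says that $P$ cannot be much larger than $\mu$ unless one of its derivatives is large.

**LEMMA 5.2.** *If $\ell\le3$, then*

$$P\le C\big(\mu+\|\nabla_zP\|^2+(\partial_\ell P)^{1/(1-p)}\big).$$

*Proof.* Suppose first that $I$ is open or $|y_I|\ge\frac12$. Write $o=(-y_I-2)_+$, so that $r_I\le4+o$. Checking the cases $r_I\le4$ and $r_I>4$ gives $\chi(r_I)+o^2\le(\chi'(r_I)+2o)^2$. By (5.5), these nodes contribute at most $\|\nabla_zP\|^2$ to (5.4).

Each remaining node is neither open nor done. Since $y-\lambda(y)$ is nondecreasing, it has $y_I-\Gamma_I\lambda(y_I)\ge-\frac12$. Its contribution is therefore zero if $t_I\le\frac12$, and at most $Ca_I^2$ otherwise.

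Let $\mathcal U$ be the set of nodes that are due but not done. Remaining nodes with $t_I\ge1$ belong to $\mathcal U$. Each level has at most one remaining node with $\frac12<t_I<1$. If that node is a block or a leaf, then $a_I^2\le\mu$. Otherwise, as it is not open, it has a child $I'\in\mathcal U$, and $a_I^2=2^{1/p}a_{I'}^2$. Consequently

$$P\le C\Big(\mu+\|\nabla_zP\|^2+\sum_{I\in\mathcal U}a_I^2\Big).$$

By (5.3), it suffices to bound the sum over the members of $\mathcal U$ that are maximal under inclusion. Such a node $I$ is the root, or its parent is done, or its parent is not due. We distinguish three cases.

*The parent is done.* Then $I$ is open, and (5.5) and (5.7) give $a_I\le2|\partial_{z_I}P|$. These nodes contribute at most $4\|\nabla_zP\|^2$.

*The node is a leaf and its parent is not due.* Then the parent is a block with age in $(-1,1)$. There are at most two such blocks, so these nodes contribute at most $2\mu$.

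*The node is the root, or a non-leaf whose parent is not due.* The root has age at most $2$, and any other non-leaf satisfies $t_{\operatorname{par}(I)}\ge(t_I-1)/2$. Hence $1\le t_I\le3$. By (5.6) and (5.7), these nodes satisfy $\sum\rho_I\le8\,\partial_\ell P$. They therefore contribute

$$\sum a_I^2=\sum\rho_I^{1/(1-p)}\le(8\,\partial_\ell P)^{1/(1-p)}.\qquad∎$$

**LEMMA 5.3.** *Let $G=P^p$, and let $\theta>0$ be sufficiently small in terms of $p$. Suppose that $\ell\le3$, $\|z\|\le R$ and*

$$\|\nabla_zG\|\le4\theta^2\alpha,\qquad\partial_\ell G\le2\theta.$$

*Then every due node is done, and $\partial_\ell G\le\theta/2$.*

*Proof.* The hypotheses give $\|\nabla_zP\|\le C\theta^2\alpha P^{1-p}$ and $\partial_\ell P\le C\theta P^{1-p}$. By Lemma 5.2,

$$P\le C\mu+C\big(\theta^4\alpha^2P^{1-2p}+\theta^{1/(1-p)}\big)P.$$

We have $\alpha^2P^{1-2p}\le C$. For $p\le\frac12$ this follows from $P\le C$. For $p>\frac12$ it follows from $P\ge\mu$ and $\alpha^2\mu^{1-2p}\le1$. Thus $P\le C\mu$ for small $\theta$. After a further decrease of $\theta$, (5.2) gives

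$$\|\nabla_zP\|\le C\theta^2\alpha\mu^{1-p}<\tfrac12\min_Ia_I.$$

By (5.5) and (5.7), every node that is open and due is therefore done.

Predecessors of due nodes are due. Induction over the leaves from left to right, and then up the tree, shows that all due nodes are done. Hence all nodes with $t_I>\frac12$ are open.

Only nodes with $\frac12<t_I<4$ contribute to (5.6). Using (5.5), the Cauchy–Schwarz inequality and (5.2), we obtain

$$\partial_\ell P\le C\sum_{1/2<t_I<4}\frac{a_I}{|I|}\,|\partial_{z_I}P|\le\frac C\alpha\|\nabla_zP\|.$$

Multiplying by $pP^{p-1}$ gives $\partial_\ell G\le C\theta^2\le\theta/2$. ∎

We next show that the coordinates can only be discovered in order. Number the blocks $i=0,\dots,2^H-1$ from the left. Give the $k$th leaf of block $i$, $1\le k\le B$, the *rank* $iB/2+\min\{k,B/2\}$. Give each non-leaf the rank of its last leaf. The root then has rank

$$T=2^HB/2\ge\mu^{p-1}/\alpha^2. \tag{5.8}$$

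**LEMMA 5.4.** *Let $k\ge1$. On the open set $\mathcal Z_k=\{z:|y_I|<\frac18\text{ for all }I\text{ of rank}\ge k\}$, the function $P$ does not depend on the coordinates of rank greater than $k$.*

*Proof.* Let $I$ have rank greater than $k$. Its parent, if any, and at least half of its predecessors have rank at least $k$. On $\mathcal Z_k$ this gives $\pi_I\le\frac12$ and $\Gamma_I=1$. So $y_I$ enters (5.4) only through $\lambda(y_I)-y_I$, $S(y_I)$ and $(-y_I-2)_+$. All three are constant for $|y_I|<\frac18$. ∎

**THEOREM 5.5.** *For each $p\in(0,1)$ there are $\epsilon_0,C>0$ with the following property. Let $0<\tau\le\epsilon\le\epsilon_0$ and $\delta\in(0,1]$. If $p=\frac12$, assume also that $\tau\ge\exp(-\epsilon^{-2}/C)$. Then any randomized algorithm that returns an $(\epsilon,\delta,\tau)$-stationary point with probability at least $\frac12$ on every problem in $\mathcal P$ needs at least $\epsilon^{-2}\bar\tau^{\,p-1}/C$ evaluations in the worst case. This holds even for $h=0$ and a known linear $f$.*

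*Proof.* Let $M$ be the number of nodes, and let $U\in\mathbb R^{(n-1)\times M}$ have orthonormal columns $U_I$. For $x=(q,w)\in\mathbb R\times\mathbb R^{n-1}$, put $\ell=\alpha q$ and $z=U^Tw$. Define

$$\mathcal F=[-1,3/\alpha]\times\mathcal B(0,R),\qquad f(x)=-s^p\theta\ell,\qquad v(x)=sP(\ell,z),\qquad x_0=0.$$

Here $\theta\le\frac13$ is as in Lemma 5.3, and the constant $s\in(0,1]$ is chosen by Lemma 5.1 so that $L_v,\kappa\le1$. Then $Q=s^p(G-\theta\ell)$. Since $P(0,0)=\mu=\min P$, the initial gap is at most $3\theta$. So the problem belongs to $\mathcal P$.

*Choice of parameters.* Define $\alpha$ by $\epsilon=s^p\theta^2\alpha$. Let $H$ be the largest integer satisfying both (5.1) and $s2^{-H/p}>\tau$. For small $\epsilon_0$, the value $H=0$ qualifies. If the second condition fails for $H+1$, then $\mu\le C\tau$. Otherwise (5.1) fails for $H+1$, and there are three possibilities.

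- For $p<\frac12$ this cannot happen when $\epsilon_0$ is small, because the series converges.
- For $p>\frac12$ it gives $\mu^{2p-1}\le C\alpha^2$.
- For $p=\frac12$ it gives $H+2>\alpha^{-2}$, so $\mu\le16\exp(-\alpha^{-2})$.

In all cases $\mu\le C\bar\tau$. By (5.8), $T\ge\epsilon^{-2}\bar\tau^{\,p-1}/C$.

*At a stationary point the root is done.* Since $v>\tau$ everywhere, $D(x,d)=-\nabla Q(x)^Td$ and $\mathcal R(x,\tau)=\mathbb R^n$. By (2.2), a stationary $x$ satisfies $-\nabla Q(x)^Td\le\epsilon$ for all feasible $d$ with $\|d\|\le1$.

If $\nabla_wQ\ne0$, let $e=-\nabla_wQ/\|\nabla_wQ\|$ and $d=(0,(Re-w)/(2R))$. This direction is feasible and has norm at most $1$. Lemma 5.1 gives $-\nabla Q^Td\ge s^p\|\nabla_zG\|/4$. Hence $\|\nabla_zG\|\le4\theta^2\alpha$.

If $q\le0$, then $\partial_\ell G=0$. If $q>0$, the feasible direction $(-1,0)$ gives $\partial_\ell G\le\theta+\theta^2$. So Lemma 5.3 applies.

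It follows that $d=(1,0)$ has $-\nabla Q^Td\ge s^p\alpha\theta/2>\epsilon$, so this direction must be infeasible. Therefore $\ell>3-\alpha\ge2$. The root is then due, and hence done.

*The root stays hidden.* Draw $U$ uniformly and fix the algorithm's random seed. Suppose it makes fewer than $T$ evaluations, and count its output as a final query. Consider an auxiliary run in which the $k$th query is answered using $P$ with all coordinates of rank greater than $k$ replaced by zero.

In this run the $k$th query $(q_k,w_k)$ depends only on the columns of rank less than $k$. Given those columns, each other column $U_I$ is uniform on the unit sphere of a subspace of dimension at least $n-M$. By Chebyshev's inequality,

$$\operatorname{Prob}\big(|U_I^Tw_k|\ge a_I/8\big)\le\frac{64R^2}{a_I^2(n-M)}.$$

For large $n$, a union bound over $I$ and $k\le T$ shows that, with probability at least $\frac34$, we have $U^Tw_k\in\mathcal Z_k$ for all $k$. On this event the auxiliary and true runs coincide, by Lemma 5.4 and induction on $k$. The root has rank $T$, so it is not done at the output. Averaging over the seed yields a matrix $U$ for which the success probability is at most $\frac14$. ∎

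The second term of (1.2) is needed already in dimension one.

**PROPOSITION 5.6.** *For every $p\in(0,1)$ and sufficiently small $\epsilon$, an algorithm as in Theorem 5.5 needs $\Omega(\log\log(4/(\tau\delta)))$ evaluations.*

*Proof.* Let $\varrho_0$ be a small constant and $\varrho_{j+1}=\varrho_j^4$. Let $m_0=0$, and let the increments $m_{j+1}-m_j$ be independent and uniform on $[-\varrho_j^3,\varrho_j^3]$. On $\mathcal F=[-1,1]$ define

$$u(x)=x-\sum_{j\ge0}(m_{j+1}-m_j)\big(1-S(|x-m_j|/\varrho_j)\big).$$

For small $\varrho_0$ we have $|u'-1|\le\frac12$ and $|u''|\le1$, and the intervals $\mathcal B(m_j,\varrho_j)$ are nested. The point $\lim_jm_j$ lies within $\varrho_j/2$ of each $m_j$, so it is the zero of $u$. Outside $\mathcal B(m_k,\varrho_k)$, the function $u$ depends only on $m_1,\dots,m_k$, and $|u|\ge\varrho_k/4$.

A query determined by $m_1,\dots,m_{k-1}$ falls in $\mathcal B(m_k,\varrho_k)$ with probability at most $\varrho_k/\varrho_{k-1}^3=\varrho_{k-1}$. We may assume $\sum_j\varrho_j\le\frac14$. The coupling argument of Theorem 5.5 then shows that, after fewer than $k$ evaluations, the output satisfies $|u|\ge\varrho_k/4$ with probability at least $\frac34$.

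Take $f=0$, $h=0$ and $v=u/2$. If $|v(x)|>\tau$, the direction $d=-\operatorname{sgn}(u(x))/2$ gives $\psi^{\tau,1}(x)\ge p/8$. Next take $f=0$, $v=0$, $h=|\cdot|$ and $c=u/2$. If $|c(x)|>\delta$, the direction $d=-\delta\operatorname{sgn}(u(x))/2$ gives $\psi^{\tau,\delta}(x)\ge\delta/8$. For $\epsilon<p/8$, success on both families therefore requires $\varrho_0^{4^k}=\varrho_k\le8\min\{\tau,\delta\}$. ∎

Theorem 3.3, Theorem 5.5 and Proposition 5.6 together prove (1.2).

The set $\mathcal F$ in Theorem 5.5 has diameter of order $1/\epsilon$, whereas the constants in [12] depend on a bound for $\mathcal F$. The last result shows that this does not explain the change of exponent.

**PROPOSITION 5.7.** *If the output must also satisfy (3.3), then the lower bound of Theorem 5.5 holds with $h=0$, a known smooth $f$, and $\mathcal F$ contained in a ball of radius $C$.*

*Proof.* We wind the clock around a closed curve. Let $n'=\lceil6\pi/\alpha\rceil$. Fix an even $C^\infty$ function $\vartheta$ that vanishes outside $(-2,2)$ and has $\vartheta'<0$ on $(0,2)$. Consider the curve

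$$\gamma(t)=(\vartheta(t-k))_{k\in\mathbb Z/n'\mathbb Z},\qquad t\in\mathbb R/n'\mathbb Z.$$

It is regular and injective. A unit shift of $t$ permutes its coordinates, and points whose parameters are at least $4$ apart are orthogonal. By compactness, uniformly in $n'$, the curve and its first three derivatives are bounded, and $\|\gamma(t)-\gamma(t')\|\ge\min\{1,\operatorname{dist}(t,t')\}/C$.

Write $A(q)=\operatorname{dist}(q,\gamma)^2$ for $q\in\mathbb R^{n'}$. The preceding bounds give a tubular neighborhood $\{A<A_0\}$, with $A_0\in(0,1]$ an absolute constant. On it, $A$ and the nearest-point parameter $t(q)$ have bounded first and second derivatives, $\nabla t\perp\nabla A$, and $\|\nabla t\|\ge1/C$.

Put $\ell(q)=3\sin(2\pi t(q)/n')$ and $Y(q)=1-S(A(q)/A_0)$, and define

$$f=s^p\big(Y(A-\theta\ell)+(1-Y)A_0\big),\qquad v=s\big(\mu+Y\,(P(\ell,U^Tw)-\mu)\big).$$

Take $x_0=(\gamma(0),0)$ and $\mathcal F=\mathcal B(0,C)\times\mathcal B(0,R)$, where the first ball contains all points within distance $1$ of the tube. The function $\ell/\alpha$ has bounded first and second derivatives. So the problem belongs to $\mathcal P$ for a small constant $s$. Choose $\alpha$ and $H$ as before.

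Take $\theta$ small, and then $\epsilon_0$ so small that $\tau^p+\epsilon\le s^p\theta$. Let $x$ be a stationary point satisfying (3.3). Then $\min\{A,A_0\}\le4\theta<A_0/2$. Hence $Q=s^p(G-\theta\ell+A)$ near $x$, and

$$G-\theta\ell\le\mu^p+\theta.$$

In particular $\ell\ge-1$. As before, $\|\nabla_zG\|\le4\theta^2\alpha$.

If $\ell<2$, then $\|\nabla\ell\|\ge\alpha/C$. Since $\nabla\ell\perp\nabla A$, stationarity in $q$ gives $|\partial_\ell G-\theta|\le C\theta^2$. This contradicts Lemma 5.3. So $\ell\ge2$, and the root is due.

If the root were not done, we would have $G\ge(\mu+\frac1{16})^p>\mu^p+4\theta$, contradicting the last display. Hence the root is done. The hiding argument of Theorem 5.5 now applies unchanged. ∎

## 6. Conclusions.

The $\mathcal O(\epsilon^{-2})$ bound of [12] depends on the linearity of the map inside the non-Lipschitz term. With a smooth nonlinear map, the same stationarity test costs $\Theta(\epsilon^{p-3})$ evaluations. Tightening the zero threshold has a polynomial price for $p<1/2$. For $p>1/2$ the price stops growing at $\epsilon^{-2p/(2p-1)}$, apart from an additive doubly logarithmic term that is also necessary.

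Two points remain open. At $p=1/2$ and $\tau<\exp(-\epsilon^{-2}/C)$, our construction gives a lower bound exponential in $\epsilon^{-2}$, which does not match the upper bound $\mathcal O(\epsilon^{-2}\tau^{-1/2})$. We also do not know whether (1.2) can be attained for all $\tau$ and $\delta$ with one convex subproblem per evaluation.
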